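\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\par\medskip}

\title{An $O(1/k^2)$ Rate at Nearly Linear Cost per Iteration\\ for Total-Variation Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a smooth convex function plus a sum of Euclidean norms of affine functions. The leading example is deblurring with isotropic total variation, where the best known rate for methods with nearly linear cost per iteration is $O(1/k)$. We show that the rate $O(1/k^2)$ can be reached, without strong convexity, using one gradient and one inexact weighted least-squares solve per iteration. For total variation these linear systems are diagonally dominant, and the work needed to reach accuracy $\delta$ per pixel on an image with $n$ pixels falls from $O(n/\delta)$ to $\widetilde O(n/\sqrt{\delta})$.
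\end{abstract}

\section{Introduction}

Many estimators in imaging and machine learning are defined by a problem of the form
\begin{equation}
\label{eq:problem}
\min_{x\in\R^d}\quad f(x) := g(x)+h(x),\qquad h(x):=\sum_{j=1}^m\|A_jx-b_j\|,
\end{equation}
where $g$ is smooth and convex and $\|\cdot\|$ is the Euclidean norm. The best-known instance is image deblurring with isotropic total variation~\cite{rof,bt},
\[
\min_x\ \frac12\|Kx-y\|^2+\lambda\TV(x),\qquad
\TV(x):=\sum_{a,b}\sqrt{(x_{a+1,b}-x_{a,b})^2+(x_{a,b+1}-x_{a,b})^2},
\]
where differences that leave the pixel grid are set to zero. Inpainting, tomography and the network lasso~\cite{network} have the same form. In these problems $g$ is often not strongly convex.

Two kinds of guarantee are available for~\eqref{eq:problem}. Smoothing and primal-dual methods~\cite{smoothing,cp} have cheap iterations, but their error after $k$ iterations is $O(1/k)$. Accelerated proximal-gradient methods have error $O(1/k^2)$, but each iteration calls the proximity operator of $h$, which for total variation is a full denoising problem. Schmidt, Le~Roux and Bach~\cite{slb} proved that the accelerated rate survives inexact subproblem solutions, as long as the errors decay at a suitable polynomial rate. Their analysis counts outer iterations and leaves aside the work needed to meet the tolerances. When that work is done by a first-order method and counted, the known bounds are no better than $O(1/k)$~\cite{villa,machart}. To our knowledge, it has remained open whether any method for isotropic total variation has both the rate $O(1/k^2)$ and nearly linear cost per iteration.

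We give such a method. The idea we take from~\cite{slb} is that an accelerated method can be built on any subproblem whose cost grows logarithmically with the precision. We know no nearly linear solver of this kind for the denoising problem, but there is one for the weighted \emph{quadratic} problems obtained by smoothing it~\cite{st}. We therefore smooth each norm at its own level, and run an inexact accelerated method in the metric defined by these levels. The main new step is a rule for updating the levels under which the smoothing bias vanishes geometrically, while the distance to the solution in the changing metric stays bounded.

In Section~\ref{sec:rates} we establish the $O(1/k^2)$ rate for arbitrary matrices $A_j$ (Proposition~\ref{prop:rate}). We then reduce the number of gradients of $g$ to essentially that of the exact accelerated proximal-gradient method (Proposition~\ref{prop:sliding}), and bound the running time for difference operators (Proposition~\ref{prop:time}). Section~\ref{sec:tv} treats total variation with bounded pixel values (Proposition~\ref{prop:tv}) and shows that methods which only exchange information between neighbouring pixels cannot match this rate (Proposition~\ref{prop:local}).

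\section{Related Work}

Our method works with the jointly convex function
\begin{equation}
\label{eq:G}
G(x,\eta):=g(x)+\sum_{j=1}^m\left(\frac{\|A_jx-b_j\|^2}{2\eta_j}+\frac{\eta_j}{2}\right),\qquad \eta>0,
\end{equation}
whose infimum over $\eta$ is $f(x)$. Alternating minimization of $G$ is iteratively reweighted least squares, known in imaging as the lagged diffusivity method~\cite{vogel,cl}; sublinear rates for a smoothed version are proved in~\cite{beck}. Minimizing $G$ over $\eta$ subject to a common lower bound on all the $\eta_j$ gives the smoothing of Nesterov~\cite{smoothing}, up to an additive constant.

Let $A$ be the matrix that stacks the $A_j$, and let $R$ be the initial distance to a solution. Accelerated primal-dual methods~\cite{clo} have error
\begin{equation}
\label{eq:old}
O\left(\frac{LR^2}{k^2}+\frac{\|A\|R\sqrt m}{k}\right),
\end{equation}
where $L$ is the Lipschitz constant of the gradient of $g$. For general bilinear saddle-point problems, bounds of this form are optimal among methods that access $A$ through matrix-vector products~\cite{ox}. Gradient sliding~\cite{lo} saves gradients of $g$ but not products with $A$. The alternating direction method solves linear systems with a fixed matrix, and its general guarantee is also $O(1/k)$~\cite{hy}. The rate $O(1/k^2)$ is known when $g$ is strongly convex, as in denoising~\cite{bt,cp}. We make no such assumption.

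More is known when $h$ is polyhedral. The closest result to ours is that of Li and Wang~\cite{lw}, who obtain accuracy $\delta$ with $O(\delta^{-1/2}\log(1/\delta))$ inner and outer iterations of an inexact accelerated method. They rely on quadratic growth of the dual proximal problem, which they derive from polyhedrality, and the bound depends on the growth constant. For \emph{anisotropic} total variation, the proximity operator is a network flow problem~\cite{hochbaum}, so~\cite{slb} can be combined with almost-linear-time flow algorithms~\cite{flow}. Neither approach covers the isotropic case.

Another line of work uses linear solvers, with a number of iterations that grows with the size of the problem. Interior-point methods for total variation~\cite{gy} have a bound of $O(\sqrt m\log(1/\delta))$ Newton steps, and on general graphs their Newton systems are as hard as arbitrary sparse linear systems~\cite{kz}. Reweighting methods for grouped least squares~\cite{cmmp} and $\ell_1$-regression~\cite{ev} use a number of weighted least-squares solves that scales as $m^{1/3}$. The homotopy method of Bubeck, Cohen, Lee and Li~\cite{bcll} for $\ell_p$-regression, $1<p<\infty$, is the closest to ours in structure. It has logarithmically many phases, each of which applies an accelerated method to a smoothed problem in a reweighted metric, and its iteration count scales as $m^{|1/2-1/p|}$. For a given accuracy per pixel, our iteration count does not depend on the size of the image.

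We borrow several other ingredients. Smoothing a norm through a logarithmic barrier is used for the geometric median in~\cite{median}. The fact that such a barrier keeps coordinates large relative to those of a solution is classical for central paths~\cite{gulerye}. Our inner loop is the recursive regularization of~\cite{az,loz}. It enforces the relative error criterion of~\cite{ss}, and meeting such a criterion by gradient-norm minimization follows~\cite{kg}.

\section{Notation and Assumptions}

We write $r_j(x):=A_jx-b_j$, and $g'$ for the gradient of $g$. The method is given a starting point $x_0$ and positive numbers $L,M_1,\dots,M_m$. We denote by (\textbf{H}) the following two assumptions:
\begin{itemize}
\item $g$ is convex on $\R^d$, and $g'$ is $L$-Lipschitz;
\item $x_0$ belongs to $\mathcal X:=\{x:\ \|r_j(x)\|\leqslant M_j\text{ for all }j\}$.
\end{itemize}
The set $\mathcal X$ contains the points that we compete against; the iterates may leave it. We put
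\[
S:=\sum_{j=1}^m M_j .
\]
For example, for $h=\lambda\TV$ on $n$ pixels, the choice $M_j=\sqrt2\lambda$ gives $[0,1]^n\subset\mathcal X$ and $S=\sqrt2\lambda n$.

For a positive definite matrix $H$, the \emph{$H$-metric} has inner product $\langle x,Hy\rangle$ and norm $\|\cdot\|_H$. In this metric the gradient of a function $\psi$ is $H^{-1}\psi'$. A function is \emph{$\beta$-smooth} in a metric if its gradient is $\beta$-Lipschitz in that metric. A \emph{solve of accuracy $\xi$} takes $H$ and $v$ and returns any $s$ such that
\begin{equation}
\label{eq:solve}
\|s-H^{-1}v\|_H\leqslant\xi\,\|H^{-1}v\|_H .
\end{equation}
Running times count arithmetic operations and square roots on real numbers.

Besides textbook facts on convex functions~\cite{nesterov}, we use two published results. The first is~\cite[Proposition~2]{slb}, which holds in any $H$-metric by a change of variables. Let $\psi=\psi^a+\psi^b$ have a minimizer $\bar z$, where $\psi^a$ is convex and $\beta$-smooth and $\psi^b$ is closed, proper and convex. Starting from $y_0=w_0$, let $w_k$ minimize
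\begin{equation}
\label{eq:apg}
w\mapsto\frac\beta2\Big\|w-y_{k-1}+\frac1\beta\big(\nabla\psi^a(y_{k-1})+e_k\big)\Big\|^2+\psi^b(w)
\end{equation}
to within $\varepsilon_k$ in value, and let $y_k=w_k+\frac{k-1}{k+2}(w_k-w_{k-1})$. Then for all $k\geqslant1$,
\begin{equation}
\label{eq:slb}
\psi(w_k)-\psi(\bar z)\leqslant\frac{2\beta}{(k+1)^2}\left(\|w_0-\bar z\|+2\widetilde A_k+\sqrt{2\widetilde B_k}\right)^2,
\end{equation}
where $\widetilde A_k=\sum_{i=1}^k i\big(\|e_i\|/\beta+\sqrt{2\varepsilon_i/\beta}\big)$ and $\widetilde B_k=\sum_{i=1}^k i^2\varepsilon_i/\beta$.

The second is the theorem of Spielman and Teng~\cite{st}. If $H$ is symmetric, positive definite and diagonally dominant with $O(N)$ non-zero entries, and $\xi\leqslant 1/2$, then a randomized algorithm running in time $N(\log N)^{O(1)}\log(1/\xi)$ achieves~\eqref{eq:solve} with probability at least $1/2$.

\section{Convergence Rates of Inexact Reweighted Smoothing}
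\label{sec:rates}

The method maintains a point $x_t$ and a vector $\eta^t\in\R^m$ of smoothing levels, starting from $x_0$ and $\eta^0_j=M_j$. Let $\tau_t:=4^{-t}$. Round $t\geqslant1$ uses the functions and the matrix
\begin{align}
\Psi_t(x,\eta)&:=G(x,\eta)+\tau_t\Big(L\|x-x_0\|^2+\sum_{j}\big(\eta_j-2M_j\log\eta_j\big)\Big),\label{eq:Psi}\\
\phi_t(x)&:=\min\big\{\Psi_t(x,\eta):\ \eta\geqslant\eta^{t-1}/8\big\},\label{eq:phi}\\
H_t&:=2LI+8\sum_j\frac{A_j^\top A_j}{\eta_j^{t-1}} .\label{eq:H}
\end{align}
The minimization in~\eqref{eq:phi} is separable, and its solution is
\begin{equation}
\label{eq:eta}
\hat\eta_j(x)=\max\left\{\frac{\eta^{t-1}_j}{8},\ \frac{2\tau_tM_j+\sqrt{4\tau_t^2M_j^2+(1+2\tau_t)\|r_j(x)\|^2}}{1+2\tau_t}\right\}.
\end{equation}
We will see that $\phi_t$ is convex and $1$-smooth in the $H_t$-metric, with
\begin{equation}
\label{eq:grad}
\phi_t'(x)=g'(x)+2\tau_tL(x-x_0)+\sum_j\frac{A_j^\top r_j(x)}{\hat\eta_j(x)} .
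\end{equation}
Round $t$ proceeds as follows.
\begin{enumerate}
\item Set $\ell=t+3$, $\sigma_l=4^{l-\ell}$ for $0\leqslant l\leqslant \ell$, $z_0=x_{t-1}$, and $\psi_0=\phi_t+\frac{\sigma_0}{2}\|\cdot-z_0\|_{H_t}^2$.
\item For each \emph{stage} $l=0,\dots,\ell$, start from $w_0=y_0=z_l$ and perform $T_l=91\cdot2^{\ell-l}$ \emph{iterations}
\[
w_k=y_{k-1}-\tfrac12s_k,\qquad y_k=w_k+\tfrac{k-1}{k+2}(w_k-w_{k-1}),
\]
where $s_k$ is a solve of accuracy $1/(9T_l^3)$ for the system $H_ts=\psi_l'(y_{k-1})$. Then set
\[
z_{l+1}=w_{T_l},\qquad \psi_{l+1}=\psi_l+\tfrac{3\sigma_l}{2}\|\cdot-z_{l+1}\|_{H_t}^2 .
\]
\item Set $x_t=z_{\ell+1}$ and $\eta^t=\hat\eta(x_t)$.
\end{enumerate}
Each iteration uses one gradient of $g$, one solve, and $O(1)$ products with $A$ and $A^\top$.

\begin{proposition}[Reweighted smoothing -- Convergence rate]
\label{prop:rate}
Under (\textbf{H}), the first $t$ rounds take fewer than $3000\cdot2^t$ iterations in total, and every $x\in\mathcal X$ satisfies
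\begin{equation}
\label{eq:main}
f(x_t)-f(x)\leqslant\frac{6\,(L\|x_0-x\|^2+S)}{4^t}+\frac{f(x_0)-f(x)}{8^t}.
\end{equation}
In particular, if $f$ has a minimizer $x^*$ that lies in $\mathcal X$, then
\begin{equation}
\label{eq:mainstar}
f(x_t)-f(x^*)\leqslant\frac{8\,(L\|x_0-x^*\|^2+S)}{4^t}.
\end{equation}
\end{proposition}

All proofs are in the Appendix. After $k$ iterations, the output of the last completed round thus has error
\[
O\left(\frac{LR^2+S}{k^2}\right),\qquad R=\|x_0-x^*\|,
\]
with an absolute constant. In contrast with~\eqref{eq:old}, no term decays as $1/k$. No growth constant or condition number of $A$ appears, and the method needs neither $R$ nor a target accuracy. The matrix changes only $O(\log k)$ times, so a factorization or preconditioner can be reused throughout a round.

The two unusual features of~\eqref{eq:Psi}--\eqref{eq:phi} have separate roles. The constraint $\eta\geqslant\eta^{t-1}/8$ makes $\phi_t$ smooth. It leaves no lasting bias, because it still allows the pair $(x,\eta)$ to move seven eighths of the way to an optimal pair. The logarithmic term controls the distance to $x^*$ in the $H_t$-metric, which would be large if some $\eta_j$ became tiny while $r_j(x^*)$ is not. Although this term has weight only $\tau_t$, it keeps $\sum_j\|r_j(x^*)\|^2/\eta^t_j$ of order $LR^2+S$ in every round.

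When $g'$ is expensive and $S$ is much larger than $LR^2$, we would like to evaluate $g'$ less often than we solve linear systems. This can be arranged by running each stage as an inexact proximal-gradient method, with everything except $g$ placed in the proximal term.

\begin{proposition}[Reweighted smoothing -- Fewer gradients]
\label{prop:sliding}
Suppose that (\textbf{H}) holds, that $f$ has a minimizer $x^*$ in $\mathcal X$, and that a bound $R\geqslant\|x_0-x^*\|$ is known. Let $E=LR^2+S$, $0<\delta\leqslant LR^2$ and $\Lambda=\log(2E/\delta)$. A variant of the method finds $\hat x$ with $f(\hat x)-f(x^*)\leqslant\delta$ using
\[
O\Big(\sqrt{LR^2/\delta}+\Lambda^2\Big)\ \text{gradients of $g$}\qquad\text{and}\qquad O\Big(\Lambda\sqrt{E/\delta}\Big)\ \text{solves},
\]
each of an accuracy $\xi$ with $\log(1/\xi)=O(\Lambda)$.
\end{proposition}

Up to the additive term $\Lambda^2$, this is the number of gradients used by the accelerated method with an exact proximity operator. In high dimension that number is optimal even when $h=0$~\cite[\S2.1.2]{nesterov}.

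It remains to account for the solves. We call $A$ a \emph{difference operator} if each of its rows has either at most one non-zero entry, or two non-zero entries of equal magnitude. This covers total variation in any dimension, its colour and non-local versions, $\ell_1$ data terms $\sum_i|x_i-y_i|$, and the network lasso. Let $N$ be $d$ plus the number of rows of $A$.

\begin{proposition}[Reweighted smoothing -- Running time]
\label{prop:time}
Suppose that (\textbf{H}) holds and that $A$ is a difference operator, and let $0<p\leqslant1/2$. For $k\geqslant 2$, any initial sequence of rounds comprising $k$ iterations can be carried out, with failure probability at most $p$, using $k$ gradients of $g$ and
\[
kN(\log N)^{O(1)}\log k\,\log(k/p)
\]
further operations.
\end{proposition}

The levels $\eta^t_j$ may differ by many orders of magnitude, so $H_t$ may be badly conditioned. This does not affect the bound, because~\eqref{eq:solve} measures the error in the same metric in which we apply~\eqref{eq:slb}.

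\section{Application to Total Variation}
\label{sec:tv}

We now consider the constrained problem of Beck and Teboulle~\cite{bt} on an image with $n$ pixels,
\begin{equation}
\label{eq:tv}
F^*:=\min_{x\in[0,1]^n}F(x),\qquad F(x):=g(x)+\lambda\TV(x).
\end{equation}
Here the bounds $M_j$ are explicit, and nothing needs to be assumed about the solution. Since $F$ scales with the number of pixels, we measure the error per pixel.

\begin{proposition}[Total variation -- Upper bound]
\label{prop:tv}
Let $L,\Gamma,\lambda>0$. Let $g$ be convex with $L$-Lipschitz gradient, and suppose that $\|g'\|_\infty\leqslant\Gamma$ on $[0,1]^n$. Put $\kappa=L+\Gamma+\lambda$, and let $0<\delta\leqslant\kappa$ and $0<p\leqslant 1/2$. With probability at least $1-p$, we can compute $\hat x\in[0,1]^n$ with $F(\hat x)-F^*\leqslant\delta n$ using
\[
O\big(\sqrt{\kappa/\delta}\big)\ \text{gradients of $g$}\qquad\text{and}\qquad\widetilde O\big(n\sqrt{\kappa/\delta}\big)\ \text{further operations},
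\]
where $\widetilde O$ hides a power of $\log(n\kappa/(\delta p))$.
\end{proposition}

Consider deblurring, where $g(x)=\frac12\|Kx-y\|^2$, $y\in[0,1]^n$, and $K$ is a convolution with a non-negative kernel of total mass one. We may take $L=\Gamma=1$, and a gradient costs $O(n\log n)$. The total work is then $\widetilde O\big(n\sqrt{(1+\lambda)/\delta}\big)$, whereas~\eqref{eq:old} gives $\widetilde O\big(n(1/\sqrt\delta+\lambda/\delta)\big)$.

The linear solves move information across the whole image, and a simple argument shows that some such mechanism is necessary. In inpainting we have $g(x)=\frac12\sum_{i\in\Omega}(x_i-y_i)^2$ for a set $\Omega$ of observed pixels. We call a deterministic method \emph{$k$-local} if, for a given $\Omega$, its output at each pixel depends only on the values $y_i$ within grid distance $k$. With preset step sizes and starting point, smoothing methods, explicit primal-dual methods, and proximal-gradient methods with a dual gradient inner solver are all $O(k)$-local after a total of $k$ inner and outer iterations.

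\begin{proposition}[Total variation -- Local methods]
\label{prop:local}
Consider a square grid whose side is a multiple of $2(k+1)$. For every $k$-local method there is an inpainting instance of~\eqref{eq:tv}, with $L=\Gamma=\lambda=1$, on which its output $\hat x$ satisfies
\[
F(\hat x)-F^*\geqslant\frac{n}{16(k+1)} .
\]
\end{proposition}

These methods therefore need $\Omega(1/\delta)$ passes over the image in the worst case, while Proposition~\ref{prop:tv} uses work equivalent to $\widetilde O(1/\sqrt\delta)$ passes.

\section{Discussion}

Smoothing is usually associated with the rate $O(1/k)$. For sums of Euclidean norms, our results show that it can reach $O(1/k^2)$ once each term has its own smoothing level and the metric follows these levels. The price is a weighted least-squares problem per iteration. Because accelerated methods tolerate inexact subproblems, this price is nearly linear for difference operators. Propositions~\ref{prop:rate} and~\ref{prop:sliding} hold for arbitrary $A_j$, so they also apply to higher-order total variation and to least absolute deviations, where the cost of a solve depends on the problem.

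Our contribution is a worst-case bound. The constants are large, we have not tried to optimize them, and we report no experiments. A practical version would likely use a multigrid solver, and would end a round as soon as the criterion~\eqref{eq:criterion} in the Appendix holds.

The bounds $M_j$ must be supplied in advance. They are immediate for images, but $S$ can be much larger than $h(x^*)$ when only a few unknown residuals are large. We do not know how far $S$ can be reduced in that case. We also do not know whether strong convexity of $g$ allows a rate faster than $O(1/k^2)$ at the same cost per iteration.

\appendix
\section*{Appendix: Proofs of the propositions}
\setcounter{section}{1}

We begin with three lemmas. The first applies~\eqref{eq:slb} to errors that are proportional to the distance to the solution. It holds in any $H$-metric.

\begin{lemma}
\label{lem:contract}
In the setting of~\eqref{eq:apg}, suppose that $\psi$ is $\sigma$-strongly convex. Let $T\geqslant64\sqrt{\beta/\sigma}$ be an integer, and suppose that
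\begin{equation}
\label{eq:errors}
\frac{\|e_i\|}{\beta}+\sqrt{\frac{2\varepsilon_i}{\beta}}\leqslant\frac{\|y_{i-1}-\bar z\|}{9T^3}\qquad\text{for }1\leqslant i\leqslant T.
\end{equation}
Then $\|w_T-\bar z\|\leqslant\frac1{16}\|w_0-\bar z\|$.
\end{lemma}
\begin{proof}
Let $D=\|w_0-\bar z\|$. We show by induction that $\|w_k-\bar z\|\leqslant TD$ for $k\leqslant T$, which is clear for $k=0$. Suppose that it holds up to $k-1$. Then $\|y_{i-1}-\bar z\|\leqslant3TD$ for $i\leqslant k$, and so
\[
\widetilde A_k\leqslant T^2\cdot\frac{3TD}{9T^3}=\frac D3,\qquad
\sqrt{2\widetilde B_k}\leqslant\sum_{i=1}^ki\sqrt{\frac{2\varepsilon_i}{\beta}}\leqslant\widetilde A_k .
\]
By~\eqref{eq:slb} and strong convexity, $\frac\sigma2\|w_k-\bar z\|^2\leqslant 8\beta D^2/(k+1)^2$. Hence
\[
\|w_k-\bar z\|\leqslant\frac{4\sqrt{\beta/\sigma}}{k+1}\,D\leqslant\frac{T}{16(k+1)}\,D .
\]
This completes the induction, and the case $k=T$ is the claim.
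\end{proof}

Suppose that $\psi^b=0$ and $\varepsilon_i=0$, and that the gradients in the $H$-metric are computed by solves of accuracy $\xi=1/(9T^3)$. Then~\eqref{eq:errors} holds, because
\begin{equation}
\label{eq:solveerror}
\|e_i\|_H\leqslant\xi\|H^{-1}\psi'(y_{i-1})\|_H\leqslant\xi\beta\|y_{i-1}-\bar z\|_H .
\end{equation}

The second lemma collects the properties of the smoothed function.

\begin{lemma}
\label{lem:smooth}
For $t\geqslant1$, the minimum in~\eqref{eq:phi} is attained at~\eqref{eq:eta}. The function $\phi_t$ is convex and $1$-smooth in the $H_t$-metric, with gradient~\eqref{eq:grad}. The function $\phi_t-g$ is also convex and $1$-smooth in this metric. Moreover, for all $t\geqslant0$ and all $j$,
\begin{equation}
\label{eq:reta}
\|r_j(x_t)\|^2\leqslant\tfrac32(\eta^t_j)^2 .
\end{equation}
\end{lemma}
\begin{proof}
The function $\Psi_t$ is jointly convex, and
\[
2\eta_j^2\,\frac{\partial\Psi_t}{\partial\eta_j}=(1+2\tau_t)\eta_j^2-4\tau_tM_j\eta_j-\|r_j(x)\|^2 .
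\]
The positive root of the right-hand side is the second entry in~\eqref{eq:eta}, which proves that formula. This root is at least $\|r_j(x)\|/\sqrt{1+2\tau_t}$, and $\tau_t\leqslant1/4$, which gives~\eqref{eq:reta} for $t\geqslant1$. For $t=0$, \eqref{eq:reta} follows from $x_0\in\mathcal X$.

As a partial minimum of a convex function over a convex set, $\phi_t$ is convex. Let $v$ be the right-hand side of~\eqref{eq:grad}, which is the gradient of $\Psi_t(\cdot,\hat\eta(x))$ at $x$. Since $L+2\tau_tL\leqslant2L$ and $\hat\eta(x)\geqslant\eta^{t-1}/8$, for every $s$ we have
\[
\phi_t(x+s)\leqslant\Psi_t(x+s,\hat\eta(x))\leqslant\phi_t(x)+\langle v,s\rangle+\tfrac12\|s\|_{H_t}^2 .
\]
It follows that $v$ is the only subgradient of $\phi_t$ at $x$, and that $\phi_t$ is $1$-smooth in the $H_t$-metric~\cite[Theorem~2.1.5]{nesterov}. The same argument with $g$ replaced by zero applies to $\phi_t-g$.
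\end{proof}

The third lemma shows that each round ends at an approximately stationary point of $\phi_t$. This is all that we will need to know about the inner loop.

\begin{lemma}
\label{lem:round}
For all $t\geqslant1$ and all $u\in\R^d$,
\begin{equation}
\label{eq:vi}
\langle\phi_t'(x_t),x_t-u\rangle\leqslant\frac{\tau_t}{128}\|u-x_{t-1}\|_{H_t}^2 .
\end{equation}
\end{lemma}
\begin{proof}
In this proof, norms, inner products and gradients $\nabla$ are those of the $H_t$-metric. We write $\nu=\sigma_0=4^{-\ell}=\tau_t/64$ and $z=z_{\ell+1}=x_t$.

Since $\sigma_0+\sum_{i<l}3\sigma_i=\sigma_l\leqslant1$, the function $\psi_l$ is $\sigma_l$-strongly convex and $2$-smooth for $l\leqslant\ell$. Let $\bar z_l$ be its minimizer. We have $T_l=91/\sqrt{\sigma_l}\geqslant64\sqrt{2/\sigma_l}$, so Lemma~\ref{lem:contract} and~\eqref{eq:solveerror} give
\begin{equation}
\label{eq:stage}
\|z_{l+1}-\bar z_l\|\leqslant\tfrac1{16}\|z_l-\bar z_l\| .
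\end{equation}
Adding the inequalities $\psi_{l+1}(\bar z_{l+1})\leqslant\psi_{l+1}(\bar z_l)$ and $\psi_l(\bar z_l)\leqslant\psi_l(\bar z_{l+1})$ shows that $\|z_{l+1}-\bar z_{l+1}\|\leqslant\|z_{l+1}-\bar z_l\|$. With $D=\|z_0-\bar z_0\|$, we obtain in turn
\[
\|z_l-\bar z_l\|\leqslant\frac{D}{16^{l}},\qquad
\|z_{l+1}-z_l\|\leqslant\frac{17}{16}\cdot\frac{D}{16^{l}},\qquad
\|z-z_{l+1}\|\leqslant\frac{17}{15}\cdot\frac{D}{16^{l+1}} .
\]
Now $\nabla\psi_0(z)=\nabla\psi_\ell(z)-\sum_{l<\ell}3\sigma_l(z-z_{l+1})$ and $\|\nabla\psi_\ell(z)\|\leqslant2\|z-\bar z_\ell\|$. Therefore
\[
\|\nabla\psi_0(z)\|\leqslant\frac{2D}{16^{\ell+1}}+\frac{17}{15}\sum_{l\geqslant0}\frac{3\cdot4^l\nu D}{16^{l+1}}
\leqslant\Big(\frac18+\frac{17}{60}\Big)\nu D\leqslant\frac{\nu D}{2}.
\]
Strong convexity of $\psi_0$ gives $\|z-\bar z_0\|\leqslant D/2$, and so $\|z-z_0\|\geqslant D/2$. Thus
\begin{equation}
\label{eq:criterion}
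\|\nabla\psi_0(z)\|\leqslant\nu\|z-z_0\| .
\end{equation}
Finally, since $\nabla\phi_t(z)=\nabla\psi_0(z)-\nu(z-z_0)$,
\begin{align*}
\langle\nabla\phi_t(z),z-u\rangle
&\leqslant\nu\|z-z_0\|\,\|z-u\|-\frac\nu2\big(\|z-z_0\|^2+\|z-u\|^2-\|u-z_0\|^2\big)\\
&\leqslant\frac\nu2\|u-z_0\|^2 .
\end{align*}
The left-hand side equals the Euclidean inner product in~\eqref{eq:vi}.
\end{proof}

\subsection{Convergence rate}

We prove Proposition~\ref{prop:rate}. Round $t$ has $\sum_lT_l<91\cdot2^{t+4}=1456\cdot2^t$ iterations, so the first $t$ rounds have fewer than $2912\cdot2^t$.

Fix $x\in\mathcal X$, and put $\rho_j=\|r_j(x)\|\leqslant M_j$, $R=\|x_0-x\|$ and $E=LR^2+S$. We define
\[
P(w,\eta)=L\|w-x_0\|^2+\sum_j\eta_j,\qquad C(\eta)=\sum_j\frac{\rho_j^2}{\eta_j},
\]
and we track the two quantities
\[
\Delta_t=G(x_t,\eta^t)-f(x),\qquad Q_t=P(x_t,\eta^t)+C(\eta^t)\geqslant0 .
\]
We first show that $Q_{t-1}$ controls the distance to $x$ in the metric of round $t$. We then bound $\Delta_t$ and $Q_t$ together.

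\subsubsection{Bounding $\|x_{t-1}-x\|_{H_t}$}

Using~\eqref{eq:H}, the inequality $\|a-b\|^2\leqslant2\|a\|^2+2\|b\|^2$, and~\eqref{eq:reta}, we have
\begin{align}
\|x_{t-1}-x\|_{H_t}^2
&=2L\|x_{t-1}-x\|^2+8\sum_j\frac{\|r_j(x_{t-1})-r_j(x)\|^2}{\eta^{t-1}_j}\nonumber\\
&\leqslant4LR^2+4L\|x_{t-1}-x_0\|^2+24\sum_j\eta^{t-1}_j+16\,C(\eta^{t-1})\nonumber\\
&\leqslant4LR^2+24\,Q_{t-1}.\label{eq:dist}
\end{align}

\subsubsection{Bounding $\Delta_t$ and $Q_t$}

Write $\tau=\tau_t$ and $U=G+\tau P$. The function $U$ is convex and differentiable for $\eta>0$, and $\Psi_t=U-2\tau\sum_jM_j\log\eta_j$. We compare $(x_t,\eta^t)$ with the pair
\[
(u,\zeta)=\tfrac18(x_{t-1},\eta^{t-1})+\tfrac78(x,\rho).
\]
Since $\zeta\geqslant\eta^{t-1}/8$ is feasible in~\eqref{eq:phi}, the optimality of $\eta^t=\hat\eta(x_t)$ gives
\begin{equation}
\label{eq:opt}
\sum_j\frac{\partial\Psi_t}{\partial\eta_j}(x_t,\eta^t)\,(\eta^t_j-\zeta_j)\leqslant0 .
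\end{equation}
The gradient of $U(\cdot,\eta^t)$ at $x_t$ is $\phi_t'(x_t)$. By convexity of $U$, followed by~\eqref{eq:vi} and~\eqref{eq:opt},
\begin{align*}
U(x_t,\eta^t)-U(u,\zeta)
&\leqslant\langle\phi_t'(x_t),x_t-u\rangle+\sum_j\Big(\frac{\partial\Psi_t}{\partial\eta_j}(x_t,\eta^t)+\frac{2\tau M_j}{\eta^t_j}\Big)(\eta^t_j-\zeta_j)\\
&\leqslant\frac{\tau}{128}\|u-x_{t-1}\|_{H_t}^2+2\tau S-\tau\sum_j\frac{2M_j\zeta_j}{\eta^t_j}.
\end{align*}
We have $2M_j\zeta_j\geqslant\frac74\rho_j^2\geqslant\rho_j^2$, so the last sum is at least $C(\eta^t)$. We also have $u-x_{t-1}=\frac78(x-x_{t-1})$, so~\eqref{eq:dist} yields
\begin{equation}
\label{eq:step1}
U(x_t,\eta^t)+\tau C(\eta^t)\leqslant U(u,\zeta)+\frac{\tau}{32}LR^2+\frac{3\tau}{16}Q_{t-1}+2\tau S .
\end{equation}
Next, $G(x,\rho)=f(x)$ and $P(x,\rho)\leqslant E$. Convexity of $U$ therefore gives
\begin{equation}
\label{eq:step2}
U(u,\zeta)\leqslant\tfrac18U(x_{t-1},\eta^{t-1})+\tfrac78\big(f(x)+\tau E\big)
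\leqslant f(x)+\tfrac18\Delta_{t-1}+\tfrac\tau8Q_{t-1}+\tfrac78\tau E .
\end{equation}
If some $\rho_j$ is zero, we obtain~\eqref{eq:step2} by adding $c>0$ to every $\rho_j$ and letting $c\to0$. This is valid because $U(u,\cdot)$ is continuous at $\zeta>0$ and $G(x,\rho+c\mathbf 1)\to f(x)$.

The left-hand side of~\eqref{eq:step1} equals $f(x)+\Delta_t+\tau Q_t$. Combining~\eqref{eq:step1} and~\eqref{eq:step2}, and using $\frac18+\frac3{16}\leqslant\frac12$, we get
\begin{equation}
\label{eq:recursion}
\Delta_t+\tau_tQ_t\leqslant\frac18\Delta_{t-1}+\frac{\tau_t}{2}Q_{t-1}+3\tau_tE .
\end{equation}

\subsubsection{Bounding the function values}

Let $W_t=\Delta_t/\tau_t+Q_t$. Dividing~\eqref{eq:recursion} by $\tau_t=\tau_{t-1}/4$ gives $W_t\leqslant\frac12W_{t-1}+3E$, whatever the sign of $\Delta_{t-1}$. Hence
\[
W_t\leqslant6E+2^{-t}(W_0-6E).
\]
Initially $Q_0\leqslant2S$, and
\[
G(x_0,\eta^0)-f(x_0)=\sum_j\frac{(M_j-\|r_j(x_0)\|)^2}{2M_j}\leqslant\frac S2 .
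\]
Thus $W_0-6E\leqslant f(x_0)-f(x)$. Since $f(x_t)-f(x)\leqslant\Delta_t\leqslant\tau_tW_t$, we obtain~\eqref{eq:main}.

Suppose now that $x=x^*$ minimizes $f$. Then $g'(x^*)=-\sum_jA_j^\top v_j$ for some vectors with $\|v_j\|\leqslant1$, and so
\[
g(x_0)-g(x^*)\leqslant\sum_j\langle v_j,r_j(x^*)-r_j(x_0)\rangle+\frac L2R^2\leqslant h(x^*)+h(x_0)+\frac L2R^2 .
\]
It follows that $f(x_0)-f(x^*)\leqslant2h(x_0)+LR^2/2\leqslant2E$. Inserting this in~\eqref{eq:main} proves~\eqref{eq:mainstar}.\hfill\rule{1.5ex}{1.5ex}

\subsection{Fewer gradients}

We turn to Proposition~\ref{prop:sliding}.

\begin{proof}
We run the method with $L$ replaced by $\bar L=E/R^2\geqslant L$, and change only the way in which $z_{l+1}$ is computed. The preceding proofs use this computation only through~\eqref{eq:stage}. As long as~\eqref{eq:stage} holds, \eqref{eq:mainstar} gives $f(x_t)-f(x^*)\leqslant16E\cdot4^{-t}$, so $\bar t=\lceil\log_4(16E/\delta)\rceil$ rounds suffice. These rounds contain $O(\Lambda^2)$ stages, and the sum of $\sigma_l^{-1/2}$ over all of them is $O(2^{\bar t})=O(\sqrt{E/\delta})$.

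Fix a stage, write $\sigma=\sigma_l$, and work in the $H_t$-metric. Since $H_t\succeq2\bar LI$, the function $g$ is $\beta$-smooth with $\beta=LR^2/(2E)\leqslant1/2$. By Lemma~\ref{lem:smooth}, the function $q=\psi_l-g$ is $\sigma$-strongly convex and $2$-smooth, and its gradient does not involve $g$. We apply~\eqref{eq:apg} from $z_l$ with $\psi^a=g$, $\psi^b=q$ and $e_i=0$, for $T=\lceil64\sqrt{\beta/\sigma}\rceil$ steps.

Up to a constant, the proximal objective at a point $y=y_{i-1}$ is
\[
\pi(w)=g'(y)^\top w+\frac\beta2\|w-y\|_{H_t}^2+q(w).
\]
It is defined by a single gradient of $g$, and it is $(\beta+\sigma)$-strongly convex and $3$-smooth. Let $y^+$ be its minimizer. The map $y\mapsto y^+$ is non-expansive and fixes $\bar z_l$, so $\|y-y^+\|_{H_t}\leqslant2\|y-\bar z_l\|_{H_t}$.

Starting from $y$, we apply Lemma~\ref{lem:contract} to $\pi$ a total of $J$ times in succession, with $\psi^b=0$ and with gradients computed as in~\eqref{eq:solveerror}. Each application takes $\lceil64\sqrt{3/(\beta+\sigma)}\rceil$ solves. The resulting error in $\pi$ satisfies
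\[
\varepsilon_i\leqslant\frac32\big(2\cdot16^{-J}\|y-\bar z_l\|_{H_t}\big)^2,
\qquad\text{that is,}\qquad
\sqrt{\frac{2\varepsilon_i}{\beta}}\leqslant\sqrt{\frac{12}{\beta}}\,16^{-J}\|y-\bar z_l\|_{H_t}.
\]
With $J=\lceil\log_{16}(9T^3\sqrt{12/\beta})\rceil$, condition~\eqref{eq:errors} holds, and Lemma~\ref{lem:contract} gives~\eqref{eq:stage}.

Both $1/\beta$ and $1/\sigma$ are $O(E/\delta)$. Hence $J=O(\Lambda)$, and every solve has $\log(1/\xi)=O(\Lambda)$. The stage uses $T\leqslant1+64\sqrt{\beta/\sigma}$ gradients of $g$. Since $T\leqslant65\sqrt{(\beta+\sigma)/\sigma}$, it uses $O(TJ/\sqrt{\beta+\sigma})=O(\Lambda/\sqrt\sigma)$ solves. Summing over the stages and using $\beta E=LR^2/2$ gives both bounds.
\end{proof}

\subsection{Running time}

Next is the proof of Proposition~\ref{prop:time}.

\begin{proof}
If $a^\top$ is a row of a difference operator, then $aa^\top$ is diagonally dominant, has a non-negative diagonal, and has at most four non-zero entries. Thus $H_t$ is positive definite and diagonally dominant, and it can be assembled in $O(N)$ operations.

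The quadratic terms in $\psi_l-\phi_t$ merge into a single term $\frac{\sigma_l}{2}\|\cdot-c_l\|_{H_t}^2$ plus a constant, where $c_0=z_0$ and $c_{l+1}=(c_l+3z_{l+1})/4$. By~\eqref{eq:eta} and~\eqref{eq:grad}, evaluating $\psi_l'$ therefore takes one gradient of $g$ and $O(N)$ operations.

Every required accuracy is at least $1/(9k^3)$. For each system $H_ts=v$ we run the algorithm of~\cite{st} independently $\lceil\log_2(k/p)\rceil$ times, and keep the output with the smallest value of $\frac12s^\top H_ts-v^\top s$. This value equals $\frac12\|s-H_t^{-1}v\|_{H_t}^2$ up to a constant. Conditionally on the past, the selected output thus violates~\eqref{eq:solve} with probability at most $p/k$. A union bound over the $k$ solves completes the proof.
\end{proof}

\subsection{Upper bound for total variation}

We now prove Proposition~\ref{prop:tv}.

\begin{proof}
We apply the method, from any $x_0\in[0,1]^n$, to the unconstrained function
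\[
f(x)=F(x)+\frac\Gamma2\sum_{i=1}^n\big(|x_i|+|x_i-1|\big)=F(x)+\frac{\Gamma n}{2}+\Gamma\|x-\Pi x\|_1,
\]
where $\Pi$ clips each coordinate to $[0,1]$. This function has the form~\eqref{eq:problem}, and the corresponding $A$ is a difference operator. We take $M_j=\sqrt2\lambda$ for the $n$ terms of the total variation and $M_j=\Gamma/2$ for the other $2n$ terms. Then $[0,1]^n\subset\mathcal X$ and $S=(\sqrt2\lambda+\Gamma)n$.

Let $x^\circ$ solve~\eqref{eq:tv}. We have $\|x_0-x^\circ\|^2\leqslant n$ and $f(x_0)-f(x^\circ)\leqslant\Gamma n+\sqrt2\lambda n=S$. By~\eqref{eq:main},
\[
f(x_t)-f(x^\circ)\leqslant7(Ln+S)4^{-t}\leqslant10\,\kappa n\,4^{-t}.
\]
Let $\hat x=\Pi x_t$. Clipping does not increase the magnitude of any difference, so $\TV(\hat x)\leqslant\TV(x_t)$. By convexity,
\[
g(\hat x)\leqslant g(x_t)+\langle g'(\hat x),\hat x-x_t\rangle\leqslant g(x_t)+\Gamma\|x_t-\hat x\|_1 .
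\]
Hence $F(\hat x)\leqslant f(x_t)-\Gamma n/2$, while $F^*=f(x^\circ)-\Gamma n/2$. It therefore suffices to run $t=\lceil\log_4(10\kappa/\delta)\rceil$ rounds. These take $O(\sqrt{\kappa/\delta})$ iterations, whose cost is given by Proposition~\ref{prop:time}.
\end{proof}

\subsection{Lower bound for local methods}

It remains to prove Proposition~\ref{prop:local}.

\begin{proof}
Number the rows from $0$, and let $\Omega$ consist of the rows whose index is a multiple of $2(k+1)$. For $c\in\{0,1\}$, let $F_c$ be the objective with $\lambda=1$ and $y_i=c$ on $\Omega$. Its minimum is $0$, attained at the constant image $c$.

Call a pixel \emph{central} if its row index is congruent to $k+1$ modulo $2(k+1)$. There are $n/(2(k+1))$ central pixels, all at distance $k+1$ from $\Omega$. At each central pixel $i$, a $k$-local method therefore outputs the same value $v_i$ for both choices of $c$.

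Join each central pixel $(a,b)$ to the observed pixel $(a-k-1,b)$ by a vertical segment. These segments are disjoint, and $\TV(x)\geqslant\sum_{a,b}|x_{a+1,b}-x_{a,b}|$. The output $\hat x^c$ on instance $c$ thus satisfies
\[
F_c(\hat x^c)\geqslant\sum_{i\text{ central}}\omega(v_i-c),\qquad\text{where}\quad\omega(v)=\min_s\Big\{\frac{s^2}{2}+|v-s|\Big\}.
\]
The function $\omega$ is convex and even, so $\omega(v)+\omega(v-1)\geqslant2\omega(1/2)=1/4$. Hence $F_0(\hat x^0)+F_1(\hat x^1)\geqslant n/(8(k+1))$, and one of the two terms is at least half of this.
\end{proof}

\end{document}
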